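\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsG}{\varepsilon^{\mathrm{G}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stability of the Insertion Correcting Capability for Approximate Quantum Deletion-Correcting Codes}
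\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nakamura, Sato, and Nozaki proved that, for quantum codes, exact correction of $t$ deletions is equivalent to exact correction of a total of at most $t$ insertions and deletions.
This paper extends the equivalence to approximate correction and determines the order of the loss, for fixed $t$ and fixed local dimension.
We measure the violation of the Knill--Laflamme condition by a factorization norm.
This norm bounds the worst-case recovery error from above and its square bounds it from below, up to constants independent of the length $n$ and the code dimension.
For codes of dimension at most $k$, passing from $t$ deletions to $s$ deletions and $r=t-s\ge1$ insertions multiplies the norm by at most a constant times
$\min\{n^r,n^{t/2},kn^s\}\ln^r(2+n^{r-s}/k^2)$.
This order is attained for every $k\ge2$ and all large $n$.
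The factor for $s=0$ is also the optimal one for passing from $t$ insertions back to $t$ deletions, and it has order $\ln^t n$ when $k$ is bounded.
The resulting recovery channel also handles generalized insertions, which need not be quantum channels.
In addition, we construct two-dimensional codes that correct two deletions, and also two insertions, with vanishing error, but have constant error for one deletion followed by one insertion.
\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{or} classical codes, insertions and deletions do not require separate designs.
By a theorem of Levenshtein \cite{Lev}, protection against $t$ deletions is the same as protection against any $t$ insertions and deletions.

The quantum version of this theorem was obtained in several steps.
Shibayama and Ouyang \cite{SO} proved it for insertions of separable states by comparing Knill--Laflamme (KL) conditions \cite{KL}.
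Bulled and Ouyang \cite{BO} treated permutation-invariant codes.
Nakamura, Sato, and Nozaki \cite{NSN} proved it for all quantum codes and all insertion channels.
They also studied {\it generalized insertions}, in which the new qudit may be entangled with the old ones.
For these errors they proved one implication, with correctability defined by disjointness of the sets of output states.
That definition does not provide a recovery channel.
A decoder for such composite errors is given in \cite{SNN} for codes based on quantum Reed--Solomon codes.

The equivalences above assume that the KL condition holds exactly.
They give no guarantee for a code that corrects deletions with a small positive error.
Such a guarantee cannot be taken for granted, since approximate codes do not obey all the relations satisfied by exact codes \cite{CGS}.
Elimelech, Albert, and Barg \cite{EAB1,EAB2} recently developed a theory of approximate correction for sets of errors.
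It includes codes for deletions and a quantitative relation between erasures and errors of bounded weight.
To our knowledge, no quantitative relation between deletions and insertions has been given.

This paper gives such a relation, with the optimal dependence on the length and the dimension of the code.
Fix $t$ and the local dimension.
We define the {\it KL defect} $\delta_{s,r}$ of a code for $s$ deletions and $r$ insertions.
Up to constants, the optimal worst-case infidelity lies between $\delta_{s,r}^2$ and $\delta_{s,r}$, even when the insertions are generalized (Theorem~\ref{theo:op}).
For $s+r=t$, put
\begin{align}
 K_{s,r}(n,k):=\min\{n^r,\;n^{(s+r)/2},\;kn^s\}\,
 \ln^r\!\Big(2+\frac{n^{r-s}}{k^2}\Big).
 \label{eq:K}
\end{align}
Our main result (Theorem~\ref{theo:main}) states that every code of length $n$ and dimension at most $k$ satisfies
\begin{align*}
 \delta_{s,r}=O\big(K_{s,r}(n,k)\,\delta_{t,0}\big),
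 \qquad
 \delta_{t,0}=O\big(K_{0,t}(n,k)\,\delta_{0,t}\big),
\end{align*}
and that neither factor can be improved by more than a constant for $k\ge2$ and large $n$.
The case of zero defect recovers the main theorem of \cite{NSN} and extends it to generalized insertions with a single recovery channel (Corollary~\ref{coro:exact}).

Equation~\eqref{eq:K} separates errors that the exact theory treats alike.
For codes of bounded dimension, $t$ insertions and $t$ deletions are equivalent up to a factor of order $\ln^t n$.
A combination of insertions and deletions costs a power of $n$.
We also show that the equivalence can fail outright (Theorem~\ref{theo:sep}).
For all fixed $s,r\ge1$, there are two-dimensional codes whose error tends to zero for $s+r$ deletions and for $s+r$ insertions, but stays above a constant for $s$ deletions followed by $r$ insertions.
When the dimension grows, a code with vanishing error for one deletion can have constant error for one insertion.

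The sections are arranged in the following way.
Section~\ref{sec:pre} fixes notation and collects the tools.
Section~\ref{sec:def} defines the KL defect and relates it to the recovery error.
Section~\ref{sec:main} states the main theorem and proves its upper bounds, and Section~\ref{sec:opt} proves their optimality.
Section~\ref{sec:sep} constructs the codes for which the equivalence fails.
Section~\ref{sec:concl} summarizes the results and lists open problems.

\section{Preliminary}
\label{sec:pre}
This section describes the errors under consideration and the matrix norm used to analyze them.

\subsection{Notations}
The local dimension $l\ge2$ and the number $t\ge1$ of errors are fixed, and $n\ge t$.
Unless stated otherwise, $s$ and $r$ are nonnegative integers with $s+r=t$.
We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ for a constant $C$ depending only on $l$ and $t$, and $a\asymp b$ if $a\lesssim b\lesssim a$.
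``Large'' means larger than such a constant.

Let $[n]:=\{1,\dots,n\}$, $\Z_l:=\{0,\dots,l-1\}$, and $\cH_n:=(\C^l)^{\otimes n}$.
The $i$th smallest element of a set $P$ is $P_i$.
The indicator of a statement is $\chi[\cdot]$, and $\Id$ is an identity matrix.
The operator, trace, and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$.
For a $k\times k$ matrix $X$, put
\begin{align*}
 X^\circ:=X-\tfrac1k\tr(X)\Id,\qquad \nu(X):=\tfrac1k\|X\|_1 .
\end{align*}
The function $\nu$ is multiplicative under tensor products.
The Weyl operators $S_1,\dots,S_{\kappa^2}$ on $\C^\kappa$ are the products of powers of the shift and clock matrices.
They are unitary and satisfy
\begin{align}
 \tr(S_g^\dagger S_h)=\kappa\,\chi[g=h],\qquad
 \sum_g S_g^\dagger XS_g=\kappa\tr(X)\Id .
 \label{eq:weyl}
\end{align}
We use the minimax theorem for continuous convex--concave functions on compact convex sets \cite{Sion}.
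We also use the Powers--St\o rmer inequality \cite{PS}, namely $\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$ for $A,B\ge0$.

\subsection{Deletion and Insertion Errors}
A {\it quantum code} of length $n$ and dimension $k$ is the range of an isometry $V:\C^k\to\cH_n$.

A deletion is a partial trace over one qudit.
For a set $P$ of positions and $a\in\Z_l^{|P|}$, the {\it deletion operator} $D_{P,a}$ applies $\bra{a_i}$ to the qudit at $P_i$ for each $i$.
The {\it insertion operator} $I_{Q,b}:=D_{Q,b}^\dagger$ adds qudits in the states $\ket{b_i}$ so that they occupy the positions $Q_i$.
A product of deletion operators is a deletion operator, and
\begin{align}
 \sum_{c\in\Z_l^j}I_{[j],c}D_{[j],c}=\Id .
 \label{eq:id}
\end{align}
We call $D_{A,a}^\dagger D_{B,b}$ with $|A|=|B|=j$ an {\it alignment of order $j$}.

Let $\Omega_{s,r}$ be the set of labels $\alpha=(P,a,Q,b)$ with $P\subset[n]$, $|P|=s$, $Q\subset[n-s+r]$, $|Q|=r$, $a\in\Z_l^s$, and $b\in\Z_l^r$.
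Put $E_\alpha:=I_{Q,b}D_{P,a}$.
For two sets of positions, define
\begin{align*}
 Q/Q':=\{\,q-|Q'\cap[q]| \;:\; q\in Q\setminus Q'\,\}.
\end{align*}
These are the positions that $Q\setminus Q'$ occupies once $Q'$ is removed.
Following each qudit through $D_{Q,b}I_{Q',b'}$ gives the exchange rule of \cite[Lemma~3.3]{SO} in the form
\begin{align}
 I_{Q,b}^\dagger I_{Q',b'}
 =\chi[b,b'\text{ agree on }Q\cap Q']\;D_{Q'/Q,\tilde b'}^\dagger D_{Q/Q',\tilde b},
 \label{eq:ex}
\end{align}
where $\tilde b$ and $\tilde b'$ list the symbols outside $Q\cap Q'$.
Thus, for $\alpha=(P,a,Q,b)$ and $\beta=(P',a',Q',b')$,
\begin{align}
 E_\alpha^\dagger E_\beta
 =\chi[b,b'\text{ agree on }Q\cap Q']\;
 \big(D_{Q'/Q,\tilde b'}D_{P,a}\big)^\dagger\big(D_{Q/Q',\tilde b}D_{P',a'}\big).
 \label{eq:EE}
\end{align}
This is either zero or an alignment of order $t-|Q\cap Q'|$.

A {\it generalized insertion} at position $q$ \cite{NSN} replaces the current state $\rho$ by any state $\sigma$ with $\Tr_q\sigma=\rho$.
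We allow $\rho$ and $\sigma$ to include a finite-dimensional reference system.
A {\it generalized $(s,r)$-error} consists of $s$ deletions and $r$ generalized insertions in any order.
A {\it basic $(s,r)$-error} consists of the deletion of $s$ qudits followed by $I_{Q,b}$ for some $Q$ and $b\in\Z_l^r$.
The composite errors built from the insertion channels of \cite{NSN} include the basic errors and are included in the generalized errors.
The following is the theorem that we strengthen.

\begin{theo}[\cite{NSN}]
\label{theo:NSN}
A quantum code satisfies the KL condition for $t$ deletions exactly when it satisfies the KL conditions for all combinations of $s$ deletions and $r$ insertions with $s+r\le t$, where the insertions are quantum channels.
\end{theo}

\subsection{Factorization Norm}
An {\it array} $G=(G_{\alpha\beta})$ is a finite matrix whose entries are square matrices of a common size.
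We also regard it as a block matrix.
Define
\begin{align*}
 \gamma(G):=\inf\Big\{\max_\alpha\|X_\alpha\|\,\max_\beta\|Y_\beta\|\;:\;
 G_{\alpha\beta}=X_\alpha^\dagger Y_\beta\text{ for all }\alpha,\beta\Big\},
\end{align*}
where the $X_\alpha$ and $Y_\beta$ map into a common finite-dimensional space.
For scalar entries this is the norm of a Schur multiplier (see \cite{Pis}).
A {\it reindexing} of $G$ is obtained by selecting or repeating rows and columns and adding zero rows and columns.
The {\it flip} of $G$ has the entry $G_{\alpha\beta}$ in row $\beta$ and column $\alpha$.
The next two lemmas collect standard facts.

\begin{lem}
\label{lem:gamma}
Let the entries of $G$ have size at most $k$.
\begin{enumerate}
\item[(a)] $\gamma$ is a norm, $\|G_{\alpha\beta}\|\le\gamma(G)$, and $\gamma(G^\dagger)=\gamma(G)$. Neither reindexing nor taking the same corner of every entry increases $\gamma$.
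\item[(b)] For a scalar array $c$, we have $\gamma\big((c_{\alpha\beta}G_{\alpha\beta})\big)\le\gamma(c)\gamma(G)$.
\item[(c)] Divide the rows into $N$ classes and the columns into $N$ classes. If each resulting subarray has $\gamma\le g$, then $\gamma(G)\le Ng$.
\item[(d)] If every row has at most $N$ nonzero entries, each of norm at most $h$, then $\gamma(G)\le h\sqrt N$.
\item[(e)] The flip of $G$ has $\gamma\le k\gamma(G)$.
\item[(f)] If $G$ is square and $\omega=\bigoplus_\alpha\omega_\alpha$ is a density matrix, then $\|\omega^{1/2}G\omega^{1/2}\|_1\le\gamma(G)$. In particular, $\nu(G)\le\gamma(G)$.
\item[(g)] $\gamma\big((G_{\alpha\beta}^\circ)\big)\le2\gamma(G)$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
By rescaling, the two maxima in a factorization may be taken equal.
The triangle inequality then follows from direct sums of factorizations, and the rest of (a) is immediate.
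Tensor products of factorizations give (b).
For (c), factor the $N^2$ subarrays through mutually orthogonal spaces.
Each row and each column uses $N$ of these spaces.
For (d), take $Y_\beta=\ket\beta\otimes\Id$ and $X_\alpha=\sum_\beta\ket\beta\otimes G_{\alpha\beta}^\dagger$.

Now let $G_{\alpha\beta}=X_\alpha^\dagger Y_\beta$.
For (e), define
\begin{align*}
 \tilde Y_\beta\ket i:=\sum_j\overline{Y_\beta\ket j}\otimes\ket i\ket j,\qquad
 \tilde X_\alpha\ket j:=\sum_i\overline{X_\alpha\ket i}\otimes\ket i\ket j .
\end{align*}
Then $\tilde Y_\beta^\dagger\tilde X_\alpha=G_{\alpha\beta}$ and $\|\tilde X_\alpha\|=\|X_\alpha\|_2\le\sqrt k\|X_\alpha\|$, and likewise for $\tilde Y_\beta$.
For (f), the block row $(X_\alpha\omega_\alpha^{1/2})_\alpha$ has Hilbert--Schmidt norm at most $\max_\alpha\|X_\alpha\|$.
The same holds for $Y$, and H\"older's inequality applies.
For (g), the normalized trace of $X_\alpha^\dagger Y_\beta$ is an inner product of vectors of norms at most $\|X_\alpha\|$ and $\|Y_\beta\|$.
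\end{IEEEproof}

Let $T_L:=(\chi[x\le y])_{x,y\in[L]}$.
Let $R_\kappa$ be the array with the entry $S_g^\dagger S_h$ in row $h$ and column $g$, where $g,h\in[\kappa^2]$.
The logarithmic growth in the following lemma goes back to \cite{KP}.

\begin{lem}
\label{lem:TR}
We have $\frac1\pi\ln(1+L)\le\nu(T_L)\le\gamma(T_L)\le1+\lceil\log_2L\rceil$ and $\nu(R_\kappa)=\kappa$.
\end{lem}

\begin{IEEEproof}
Split $\chi[x<y]$ according to the most significant binary digit in which $x-1$ and $y-1$ differ.
Each part, and also $\chi[x=y]$, is an inner product of two vectors that are basis vectors or zero.
This gives the upper bound.
The inverse of $T_L^\dagger T_L=(\min\{x,y\})$ is tridiagonal, with eigenvectors $\big(\sin\frac{(2j-1)\pi x}{2L+1}\big)_x$ for $j\in[L]$.
Hence the singular values of $T_L$ are $\big(2\sin\frac{(2j-1)\pi}{4L+2}\big)^{-1}\ge L/(\pi j)$, which gives the lower bound.
Finally, by Eq.~\eqref{eq:weyl}, the $(g,g')$ entry of $R_\kappa^\dagger R_\kappa$ is
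$\sum_hS_h^\dagger S_gS_{g'}^\dagger S_h=\kappa^2\chi[g=g']\Id$.
\end{IEEEproof}

\section{Correcting Capability of Approximate Codes}
\label{sec:def}
This section introduces an algebraic and an operational measure of correcting capability, and shows that each controls the other.

\subsection{Definition of Approximate Error Correction}
For a code with isometry $V$ and an operator $\Lambda$ on $\cH_n$, put $\Delta(\Lambda):=(V^\dagger\Lambda V)^\circ$.

\begin{defi}
The {\it KL defect} of the code for $s$ deletions and $r$ insertions is
\begin{align*}
 \delta_{s,r}:=\gamma(G^{s,r}),\qquad
 G^{s,r}:=\big(\Delta(E_\alpha^\dagger E_\beta)\big)_{\alpha,\beta\in\Omega_{s,r}} .
\end{align*}
\end{defi}

The KL condition is the statement $\delta_{s,r}=0$.
Placing Eq.~\eqref{eq:id} in the middle of an alignment writes $G^{j,0}$ as a sum of $l^{t-j}$ reindexings of $G^{t,0}$.
Hence
\begin{align}
 \delta_{j,0}\le l^{t-j}\delta_{t,0}\qquad(0\le j\le t).
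 \label{eq:mono}
\end{align}

\begin{defi}
The {\it recovery error} of the code is
\begin{align*}
 \eps_{s,r}:=\min_{\cR}\;\sup_{\psi,\sigma}\;
 \Big(1-\bra\psi(\mathrm{id}\otimes\cR)(\sigma)\ket\psi\Big).
\end{align*}
Here $\cR$ is a quantum channel from $\cH_{n-s+r}$ to $\C^k$, and $\ket\psi$ is a pure state of a reference system and $\C^k$.
The state $\sigma$ is obtained from $(\Id\otimes V)\ket\psi$ by a basic $(s,r)$-error.
We define $\epsG_{s,r}$ in the same way with generalized $(s,r)$-errors.
\end{defi}

One channel $\cR$ must serve all error positions, so random choices of positions are also covered.
Put $\epsG_{\le t}:=\max_{s+r\le t}\epsG_{s,r}$.
A generalized $(s-1,r-1)$-error is also a generalized $(s,r)$-error, because a qudit can be inserted and deleted again.
Hence a receiver that counts the qudits can use the channel for the largest pair $(s,r)$ compatible with the count.
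This single recovery has error at most $\epsG_{\le t}$ for every total of at most $t$ deletions and generalized insertions.

\subsection{KL Defect and Recovery Error}
The proof of the following theorem adapts the dilation argument of Kretschmann, Schlingemann, and Werner \cite{KSW}.
Related criteria appear in \cite{BeO} for one channel and in \cite{EAB1,EAB2} for sets of errors.
We use $\gamma$ because it makes both bounds independent of the number of error positions.

\begin{theo}
\label{theo:op}
Every quantum code satisfies
\begin{align*}
 \tfrac1{16}\delta_{s,r}^2\le\eps_{s,r}\le\epsG_{s,r}\le l^{4t}\delta_{s,r}.
\end{align*}
\end{theo}

The recovery channel comes from the next lemma.

\begin{lem}
\label{lem:W}
There are an isometry $W:\cH_{n-s+r}\to\cK\otimes\C^k$ and vectors $\xi_\alpha\in\cK$ such that
$\|WE_\alpha V-\xi_\alpha\otimes\Id\|^2\le\delta_{s,r}$ for all $\alpha\in\Omega_{s,r}$.
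\end{lem}

\begin{IEEEproof}
Put $X_\alpha:=E_\alpha V$.
Choose vectors $\xi_\alpha$ in a space $\cK_0$ with $\langle\xi_\alpha,\xi_\beta\rangle=\frac1k\tr(X_\alpha^\dagger X_\beta)$, and put $Y_\alpha:=\xi_\alpha\otimes\Id$.
The block rows $X=(X_\alpha)_\alpha$ and $Y=(Y_\alpha)_\alpha$ satisfy $X^\dagger X-Y^\dagger Y=G^{s,r}$.
For a contraction $W_0:\cH_{n-s+r}\to\cK_0\otimes\C^k$, define
\begin{align*}
 C_\alpha(W_0):=X_\alpha^\dagger X_\alpha+Y_\alpha^\dagger Y_\alpha
 -Y_\alpha^\dagger W_0X_\alpha-X_\alpha^\dagger W_0^\dagger Y_\alpha .
\end{align*}
Fix a density matrix $\omega=\bigoplus_\alpha\omega_\alpha$.
Put $A:=\omega^{1/2}X^\dagger X\omega^{1/2}$ and $B:=\omega^{1/2}Y^\dagger Y\omega^{1/2}$.
The polar decompositions of $X\omega^{1/2}$ and $Y\omega^{1/2}$ give
$\|X\omega Y^\dagger\|_1=\|\sqrt A\sqrt B\|_1\ge\tr(\sqrt A\sqrt B)$.
By the Powers--St\o rmer inequality and Lemma~\ref{lem:gamma}(f),
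\begin{align*}
 \min_{W_0}\sum_\alpha\tr\big(\omega_\alpha C_\alpha(W_0)\big)
 =\tr A+\tr B-2\|X\omega Y^\dagger\|_1
 \le\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1\le\delta_{s,r}.
\end{align*}
By the minimax theorem, one contraction $W_0$ satisfies $C_\alpha(W_0)\le\delta_{s,r}\Id$ for all $\alpha$.
Put $\cK:=\cK_0\oplus\cH_{n-s+r}$ and
$W\phi:=W_0\phi\oplus\big((\Id-W_0^\dagger W_0)^{1/2}\phi\otimes\ket0\big)$.
Then $W$ is an isometry and $(WX_\alpha-Y_\alpha)^\dagger(WX_\alpha-Y_\alpha)=C_\alpha(W_0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:op}]
The middle inequality holds by definition.
We omit identity operators on the reference system.

We first prove the right inequality.
If $\Tr_q\sigma=\rho$, then applying Eq.~\eqref{eq:weyl} to the $q$th qudit gives
\begin{align*}
 \sigma\le\sum_gS_g^\dagger\sigma S_g=l\sum_{b\in\Z_l}I_{\{q\},b}\,\rho\,I_{\{q\},b}^\dagger .
\end{align*}
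By induction, the state after a generalized $(s,r)$-error satisfies
\begin{align*}
 \sigma\le l^r\sum_FFV\ket\psi\bra\psi V^\dagger F^\dagger .
\end{align*}
Here $F$ runs over $l^t$ products of $s$ one-qudit deletion operators and $r$ one-qudit insertion operators.
By Eq.~\eqref{eq:ex}, each $F$ is zero or equals $I_{Q,b}D_{P,a}$ with $|P|=s-j$ and $|Q|=r-j$ for some $j$.
By Eq.~\eqref{eq:id}, it is a sum of at most $l^t$ operators $E_\alpha$ with $\alpha\in\Omega_{s,r}$.

Take $W$ from Lemma~\ref{lem:W} and let $\cR(\cdot):=\Tr_\cK(W\cdot W^\dagger)$.
The projection $\Theta:=\Id_\cK\otimes(\Id-\ket\psi\bra\psi)$ annihilates every $\xi_\alpha\otimes\ket\psi$.
Hence $\|\Theta WFV\ket\psi\|\le l^t\sqrt{\delta_{s,r}}$.
The infidelity is therefore
$\tr(\Theta W\sigma W^\dagger)\le l^r\cdot l^t\cdot l^{2t}\delta_{s,r}\le l^{4t}\delta_{s,r}$.

We now prove the left inequality.
Let $W$ be a Stinespring isometry of an optimal recovery channel for basic errors.
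Fix $P$, $Q$, and $b$, and consider the isometry $U:=\sum_a\ket a\otimes WE_{(P,a,Q,b)}V$.
If $\ket\psi$ has reduced state $\rho$ on $\C^k$, its infidelity equals
\begin{align*}
 \min_{\|\xi\|\le1}\big\|U\ket\psi-\xi\otimes\ket\psi\big\|^2
 =\min_{\|\xi\|\le1}\tr\big(\rho\,(U-\xi\otimes\Id)^\dagger(U-\xi\otimes\Id)\big).
\end{align*}
By the minimax theorem, one vector $\xi$ satisfies $\|U-\xi\otimes\Id\|^2\le\eps_{s,r}$.
Its components give vectors $\xi_\alpha$ of norm at most $1$ such that $N_\alpha:=WE_\alpha V-\xi_\alpha\otimes\Id$ has norm at most $\sqrt{\eps_{s,r}}$.
Now
\begin{align*}
 V^\dagger E_\alpha^\dagger E_\beta V-\langle\xi_\alpha,\xi_\beta\rangle\Id
 =N_\alpha^\dagger(WE_\beta V)+(\xi_\alpha\otimes\Id)^\dagger N_\beta .
\end{align*}
The right side has $\gamma\le2\sqrt{\eps_{s,r}}$.
Lemma~\ref{lem:gamma}(g) yields $\delta_{s,r}\le4\sqrt{\eps_{s,r}}$.
\end{IEEEproof}

\section{Relationship between the KL Defects for Deletion and Insertion Errors}
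\label{sec:main}
This section states the main theorem, derives its consequences, and proves its first part.

\subsection{Main Theorem}
\begin{theo}
\label{theo:main}
Let $s+r=t$, $r\ge1$, and $k\ge2$, and define $K_{s,r}$ by Eq.~\eqref{eq:K}.
\begin{enumerate}
\item[(i)] Every quantum code of length $n$ and dimension at most $k$ satisfies
\begin{align}
 \delta_{s,r}&\lesssim K_{s,r}(n,k)\,\delta_{t,0},\label{eq:fw}\\
 \delta_{t,0}&\lesssim K_{0,t}(n,k)\,\delta_{0,t}.\label{eq:bw}
\end{align}
\item[(ii)] For all large $n$, some code of length $n$ and dimension at most $k$ satisfies
$\delta_{s,r}\gtrsim K_{s,r}(n,k)\,\delta_{t,0}>0$, and some such code satisfies
$\delta_{t,0}\gtrsim K_{0,t}(n,k)\,\delta_{0,t}>0$.
\end{enumerate}
\end{theo}

\begin{exam}
Let $t=2$.
For two-dimensional codes, $K_{0,2}\asymp\ln^2n$ and $K_{1,1}\asymp n$.
For $k\ge n$, both factors have order $n$.
\end{exam}

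\begin{coro}
\label{coro:approx}
Every quantum code of length $n$ and dimension $k$ satisfies
\begin{align*}
 \epsG_{\le t}\lesssim n^{t/2}\sqrt{\eps_{t,0}},\qquad
 \epsG_{0,t}\lesssim k\ln^t(2n)\sqrt{\eps_{t,0}},\qquad
 \eps_{t,0}\lesssim k\ln^t(2n)\sqrt{\eps_{0,t}} .
\end{align*}
\end{coro}

\begin{IEEEproof}
We have $K_{0,t}\lesssim k\ln^t(2n)$.
With $\lambda:=n^{r-s}/k^2$, we have $kn^s=n^{(s+r)/2}\lambda^{-1/2}$.
Since $\min\{1,\lambda^{-1/2}\}\ln^r(2+\lambda)$ is bounded, $K_{s,r}\lesssim n^{(s+r)/2}$.
Now apply Theorems~\ref{theo:op} and \ref{theo:main}(i) to each total $s+r\le t$, and use Eq.~\eqref{eq:mono}.
\end{IEEEproof}

The case of zero error contains Theorem~\ref{theo:NSN} and removes its requirement that the insertions be channels.

\begin{coro}
\label{coro:exact}
For every quantum code, the following are equivalent:
\begin{enumerate}
\item[(a)] one recovery channel corrects $t$ deletions exactly;
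\item[(b)] one recovery channel corrects $t$ generalized insertions exactly;
\item[(c)] one recovery channel corrects every total of at most $t$ deletions and generalized insertions exactly.
\end{enumerate}
\end{coro}

\begin{rem}
An example in \cite{NSN} corrects a generalized insertion but not a deletion.
It is a set of two states, one of them mixed, and correctability there means disjointness of outputs.
Corollary~\ref{coro:exact} concerns subspaces and recovery channels, so the two results are consistent.
\end{rem}

\subsection{Proof of the Upper Bounds}
The case $t=1$ shows where the factors come from.

\begin{exam}
By Eq.~\eqref{eq:ex},
\begin{align*}
 I_{\{q\},b}^\dagger I_{\{q'\},b'}=
 \begin{cases}
  D_{\{q'-1\},b'}^\dagger D_{\{q\},b}&(q<q'),\\
  D_{\{q'\},b'}^\dagger D_{\{q-1\},b}&(q>q'),
 \end{cases}
\end{align*}
and the operator is scalar for $q=q'$.
Thus $G^{0,1}$ is obtained by flipping $G^{1,0}$ and shifting its two triangular parts in different directions.
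The flip costs a factor $k$, and cutting out a triangle costs a factor of order $\ln n$.
\end{exam}

For integer tuples $x$ and $y$ of length $r$, define their {\it type} by $\tau(x,y):=(\sgn(x_i-y_j))_{i,j\in[r]}$.
There are at most $3^{r^2}$ types.
The following lemma is the key to the general case.
It compares positions only at a coarse scale, and treats the remaining entries as a sparse array.

\begin{lem}
\label{lem:type}
Let $1\le r\le t$ and $g,h>0$.
Let each row $\alpha$ and each column $\beta$ of an array $G$ carry a tuple $x(\alpha)\in[2n]^r$ and $y(\beta)\in[2n]^r$, respectively.
Assume the following.
\begin{enumerate}
\item Every entry of $G$ has norm at most $h$.
\item For all $j$ and $v$, only $O(n^{t-1})$ columns have $y_j(\beta)=v$.
\item For each type $\tau$, some array $G^\tau$ with $\gamma(G^\tau)\le g$ agrees with $G$ wherever $\tau(x(\alpha),y(\beta))=\tau$.
\end{enumerate}
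Then $\gamma(G)\lesssim g\ln^r(2+n^th^2/g^2)$.
\end{lem}

\begin{IEEEproof}
Fix $\tau$ and consider $x,y\in[L]^r$ for an arbitrary $L$.
Given $x$, the conditions that $\tau$ imposes on $y_j$ define an interval $u_j(x)<y_j\le v_j(x)$, where $0\le u_j(x)\le v_j(x)\le L$.
Hence
\begin{align*}
 \chi[\tau(x,y)=\tau]=\prod_{j=1}^r\big(\chi[y_j\le v_j(x)]-\chi[y_j\le u_j(x)]\big).
\end{align*}
Lemmas~\ref{lem:gamma} and \ref{lem:TR} give
\begin{align}
 \gamma\Big(\big(\chi[\tau(x,y)=\tau]\big)_{x,y\in[L]^r}\Big)\lesssim\ln^r(1+L).
 \label{eq:type}
\end{align}

Now put $L:=\lceil n^th^2/g^2\rceil$.
Suppose that $L\ge n$.
We have $G_{\alpha\beta}=\sum_\tau\chi[\tau(x(\alpha),y(\beta))=\tau]\,G^\tau_{\alpha\beta}$.
The claim follows from Lemma~\ref{lem:gamma}(b) and Eq.~\eqref{eq:type} with $2n$ in place of $L$.

Suppose that $L<n$.
Divide $[2n]$ into at most $L$ consecutive intervals of length at most $3n/L$.
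Let $\bar x,\bar y\in[L]^r$ record the intervals containing the components of $x$ and $y$.
If $\tau(\bar x,\bar y)$ has no zero component, then it equals $\tau(x,y)$.
Thus
\begin{align*}
 G_{\alpha\beta}=\sum_{\tau\text{ without zeros}}
 \chi[\tau(\bar x(\alpha),\bar y(\beta))=\tau]\,G^\tau_{\alpha\beta}+G'_{\alpha\beta},
\end{align*}
where $G'$ keeps the entries of $G$ for which some $x_i$ and some $y_j$ lie in the same interval.
By Eq.~\eqref{eq:type}, the sum has $\gamma\lesssim g\ln^r(1+L)$.
By assumption 2, each row of $G'$ has $O(n^t/L)$ nonzero entries.
Lemma~\ref{lem:gamma}(d) gives $\gamma(G')\lesssim h\sqrt{n^t/L}\le g$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:main}(i)]
Write $\delta:=\delta_{t,0}$.
We prove three bounds on $\delta_{s,r}$.
Together they imply Eq.~\eqref{eq:fw}, since the logarithm in Eq.~\eqref{eq:K} is at least $\ln2$.

First, by Eqs.~\eqref{eq:EE} and \eqref{eq:mono}, every entry of $G^{s,r}$ has norm $O(\delta)$.
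Since $|\Omega_{s,r}|\lesssim n^t$, Lemma~\ref{lem:gamma}(d) gives $\delta_{s,r}\lesssim n^{t/2}\delta$.
In particular, we may assume $\delta>0$.

Second, classify the rows by $(Q,b)$ and the columns by $(Q',b')$.
There are $O(n^r)$ classes.
By Eq.~\eqref{eq:EE}, each subarray is zero or a reindexing of $G^{j,0}$ for some $j\le t$.
Lemma~\ref{lem:gamma}(c) gives $\delta_{s,r}\lesssim n^r\delta$.

Third, apply Lemma~\ref{lem:type} with $x(\alpha)=(Q_i)_i$ and $y(\beta)=(Q'_j)_j$.
Assumption 2 is clear.
A type $\tau$ specifies which elements of $Q$ and $Q'$ coincide and how the others interlace.
Therefore, on the entries of type $\tau$, the pair $(Q/Q',\tilde b)$ is a function of $(Q,b)$ alone, and $(Q'/Q,\tilde b')$ is a function of $(Q',b')$ alone.
The indicator in Eq.~\eqref{eq:EE} becomes a test of equality between fixed subwords of $b$ and $b'$, which has $\gamma\le1$.
Define $G^\tau$ by applying $\Delta$ to the right side of Eq.~\eqref{eq:EE}, with these functions and this test substituted.
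Rows and columns that contain no entry of type $\tau$ are set to zero.

Fix $(P,a)$ and $(P',a')$.
In the corresponding subarray of $G^\tau$, the left deletion operator in Eq.~\eqref{eq:EE} depends only on the column, and the right one only on the row.
So this subarray is the entrywise product of the equality test and a reindexing of the flip of some $G^{j,0}$.
By Lemma~\ref{lem:gamma}(b) and (e), it has $\gamma\lesssim k\delta$.
There are $O(n^s)$ pairs $(P,a)$, so $\gamma(G^\tau)\lesssim kn^s\delta$ by Lemma~\ref{lem:gamma}(c).
Lemma~\ref{lem:type} with $h=C\delta$ and $g=Ckn^s\delta$, for a suitable constant $C$, gives
\begin{align*}
 \delta_{s,r}\lesssim kn^s\ln^r(2+n^{r-s}/k^2)\,\delta .
\end{align*}

It remains to prove Eq.~\eqref{eq:bw}.
Consider the entry of $G^{t,0}$ in row $(A,a)$ and column $(B,b)$.
Put $x_i:=A_i-i+1$ and $y_j:=B_j-j+1$, and define
\begin{align*}
 Q'_i:=A_i+|\{j:y_j<x_i\}|,\qquad Q_j:=B_j+|\{i:x_i\le y_j\}| .
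\end{align*}
To interpret these sets, take $n-t$ points in a row and number the gaps from $1$ to $n-t+1$.
Put an $A$-point into each gap $x_i$ and a $B$-point into each gap $y_j$, with the $A$-points first within a gap.
The $A$-points then occupy $Q'$ and the $B$-points occupy $Q$.
Removing the points of one kind shows that $Q'/Q=A$ and $Q/Q'=B$.
By Eq.~\eqref{eq:ex}, $D_{A,a}^\dagger D_{B,b}=I_{Q,b}^\dagger I_{Q',a}$.

Hence every entry of $G^{t,0}$ is an entry of $G^{0,t}$, and we may assume $\delta_{0,t}>0$.
For a fixed type $\tau(x,y)$, the set $Q'$ is a function of $A$, and $Q$ is a function of $B$.
So $G^{t,0}$ agrees on the entries of that type with a reindexing of the flip of $G^{0,t}$.
Lemma~\ref{lem:type} with $r=t$, $h=\delta_{0,t}$, and $g=k\delta_{0,t}$ gives Eq.~\eqref{eq:bw}.
\end{IEEEproof}

\section{Optimality of the Bounds}
\label{sec:opt}
This section proves Theorem~\ref{theo:main}(ii).
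We show that a small multiple of any array indexed by suitable positions occurs in the KL condition of some code.
We then choose an array for which the estimates of Section~\ref{sec:main} are tight.

\subsection{Codes with a Prescribed Violation of the KL Condition}
Our codes consist of two blocks, and the second block is an exact code.
We use the following result of Knill, Laflamme, and Viola \cite[Theorem~4]{KLV}.
Consider a $d$-dimensional space of operators on $\C^N$ that contains $\Id$ and is closed under adjoints.
Then all its elements compress to scalars on some subspace of dimension at least $N/(d(d+1))$.

\begin{lem}
\label{lem:store}
Let $n$ be large and $t\le n_1\le n/2$.
There are an isometry $Z:\C^{n^{2t+2}}\to\cH_{n-n_1}$ and a unit vector $\zeta\in\cH_{n-n_1}$ such that
\begin{align*}
 (u\otimes Z)^\dagger\Lambda(v\otimes Z)=\bra{u\otimes\zeta}\Lambda\ket{v\otimes\zeta}\,\Id
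\end{align*}
for all $u,v\in\cH_{n_1}$ and all alignments $\Lambda$ of order at most $t$ on $\cH_n$.
\end{lem}

\begin{IEEEproof}
There are $O(n^{2t})$ alignments of order at most $t$ on $\cH_{n-n_1}$, and this space has dimension at least $2^{n/2}$.
By the quoted result, some isometry $Z$ of the required dimension compresses all of them to scalars.
Let $\zeta$ be a unit vector in its range.

By linearity, assume that $u$ and $v$ are computational basis words.
Let $\Lambda=D_{A,a}^\dagger D_{B,b}$ have order $j$.
Unless they vanish, $D_{A,a}(u\otimes\Id)=u'\otimes D'$ and $D_{B,b}(v\otimes\Id)=v'\otimes D''$, where $u',v'$ are basis words and $D',D''$ are deletion operators on the second block.
By symmetry, assume that $u'$ is longer than $v'$ by $e\ge0$ symbols.
Then $D'$ removes $e$ more qudits than $D''$.
The operator $(u\otimes\Id)^\dagger\Lambda(v\otimes\Id)$ is zero or $D'^\dagger D_{[e],c}D''$, where $c$ consists of the last $e$ symbols of $u'$.
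This is an alignment of order at most $j$, so $Z$ compresses it to a scalar.
Evaluating at $\zeta$ identifies the scalar.
\end{IEEEproof}

For the rest of this section, let
\begin{align*}
 m:=\Big\lfloor\frac{n/2-t}{16t^2}\Big\rfloor,\qquad
 w:=(0^{8t}1^{8t})^{tm},\qquad n_1:=16t^2m+t .
\end{align*}
A position $p$ is {\it $c$-deep} if the symbols $w_{p-2t},\dots,w_{p+2t}$ all exist and equal $c$.
A $0$-deep and a $1$-deep position are more than $4t$ apart.
Let $\cA$ and $\cB$ be the families of $t$-element sets of $0$-deep and of $1$-deep positions, respectively.

\begin{lem}
\label{lem:real}
Let $n$ be large and $\kappa\le n^{t/2}$.
Let $H=(H_{AB})_{A\in\cA,B\in\cB}$ be an array of $\kappa\times\kappa$ matrices.
There are $\eta>0$ and a code of length $n$ and dimension $2\kappa$ such that
\begin{align*}
 \Delta(D_{A,1^t}^\dagger D_{B,0^t})=\eta\,\ket0\bra1\otimes H_{AB}\qquad(A\in\cA,\ B\in\cB).
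\end{align*}
Apart from these alignments and their adjoints, $\Delta$ vanishes on every alignment of order at most $t$.
\end{lem}

\begin{IEEEproof}
Put $v_A:=I_{A,1^t}\ket w$ for $A\in\cA$ and $v_B:=I_{B,0^t}\ket w$ for $B\in\cB$.
We claim that every alignment $\Lambda=D_{P,a}^\dagger D_{P',a'}$ of order at most $t$ satisfies
\begin{align}
 \bra{v_A\otimes\zeta}\Lambda\ket{v_B\otimes\zeta}=\chi\big[(P,a,P',a')=(A,1^t,B,0^t)\big].
 \label{eq:unique}
\end{align}
Suppose that $p\in A\setminus P$.
Then $\Lambda$ pairs position $p$ of $v_A$, which holds $1$, with a position $p'$ of $v_B$ such that $|p-p'|\le t$.
That position holds an inserted $0$ or a symbol $w_{p''}$ with $|p-p''|\le2t$, which is also $0$.
So the left side of Eq.~\eqref{eq:unique} vanishes unless $A\subset P$, that is, unless $P=A$.
It then vanishes unless $a=1^t$.
In the same way, it vanishes unless $(P',a')=(B,0^t)$.
In the remaining case both vectors are mapped to $\ket w\otimes\zeta$.
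This proves the claim.

Let $\mathcal U:=\cA\cup\cB$.
Define a Hermitian array $\tilde H$ on $\mathcal U\times\mathcal U$ by $\tilde H_{AB}:=\ket0\bra1\otimes H_{AB}$ and $\tilde H_{BA}:=\tilde H_{AB}^\dagger$, with zeros on $\cA\times\cA$ and $\cB\times\cB$.
For small $\eta>0$, the matrix $|\mathcal U|^{-1}\Id+\eta\tilde H$ is positive semidefinite.
Write it as $(F_X^\dagger F_Y)_{X,Y\in\mathcal U}$ with $F_X:\C^{2\kappa}\to\C^{n^{2t+2}}$.
This is possible since $2\kappa|\mathcal U|\le n^{2t+2}$.
Put $V:=\sum_{X\in\mathcal U}v_X\otimes ZF_X$.
By Lemma~\ref{lem:store},
\begin{align*}
 V^\dagger\Lambda V
 =\frac1{|\mathcal U|}\sum_X\bra{v_X\otimes\zeta}\Lambda\ket{v_X\otimes\zeta}\,\Id
 +\eta\sum_{X,Y}\bra{v_X\otimes\zeta}\Lambda\ket{v_Y\otimes\zeta}\,\tilde H_{XY}.
\end{align*}
The first term is scalar, and the second is traceless and is evaluated by Eq.~\eqref{eq:unique}.
Taking $\Lambda=\Id$ shows that $V$ is an isometry.
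\end{IEEEproof}

\subsection{An Extremal Array}
For $x\in[m]^t$, write $x_{\le r}$ and $x_{>r}$ for its first $r$ and last $s$ components.

\begin{lem}
\label{lem:J}
Let $n$ be large, $r\ge1$, and $k\ge2$.
There are an integer $\kappa\le\min\{k/2,n^{t/2}\}$ and $\kappa\times\kappa$ contractions $U_x$, $x\in[m]^t$, with the following property.
Let $J$ be the array whose entry in row $(y_{\le r},x_{>r})$ and column $(x_{\le r},y_{>r})$ is
\begin{align*}
 U_x^\dagger U_y\prod_{i=1}^r\chi[x_i\le y_i].
\end{align*}
Then $\gamma(J)\gtrsim K_{s,r}(n,k)$.
\end{lem}

\begin{IEEEproof}
Let $d,\kappa,M,L$ be positive integers with
\begin{align*}
 d\le m^s,\qquad d\kappa^2\le M^r,\qquad 2ML\le m .
\end{align*}
Identify $\Z_d$ with a subset of $[m]^s$, and $\Z_d\times[\kappa^2]$ with a subset of $\Z_M^r$.
If $x_{>r}=u\in\Z_d$ and $(x_{\le r}\bmod M)=(v,g)\in\Z_d\times[\kappa^2]$, put $U_x:=\exp(2\pi\mathrm{i}\,uv/d)\,S_g$.
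Otherwise put $U_x:=0$.

We select a subarray of $J$.
Require that $U_x$ and $U_y$ be nonzero, with labels $(u,v,g)$ and $(u',v',g')$.
For $i\le r$, also require
\begin{align*}
 x_i\in2M(c_i-1)+[M],\qquad y_i\in2M(c'_i-1)+M+[M]\qquad(c_i,c'_i\in[L]).
\end{align*}
Then $x_i\le y_i$ holds exactly when $c_i\le c'_i$.
The rows of the subarray are indexed by $(u,v',g',c')$ and its columns by $(u',v,g,c)$.
Its entries are
\begin{align*}
 \exp(-2\pi\mathrm{i}\,uv/d)\,\exp(2\pi\mathrm{i}\,u'v'/d)\;S_g^\dagger S_{g'}\prod_{i=1}^r\chi[c_i\le c'_i].
\end{align*}
Up to the order of rows and columns, this is the tensor product of two unnormalized Fourier matrices, $R_\kappa$, and $r$ copies of $T_L^\dagger$.
Each Fourier matrix has $\nu=\sqrt d$.
By Lemmas~\ref{lem:gamma}(f) and \ref{lem:TR},
\begin{align*}
 \gamma(J)\ge d\kappa\,\pi^{-r}\ln^r(1+L).
\end{align*}

Put $m_0:=\lfloor m/2\rfloor\asymp n$.
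If $r\le s$, take $d=m_0^r$, $M=m_0$, and $\kappa=L=1$.
Then $\gamma(J)\gtrsim n^r\gtrsim K_{s,r}(n,k)$.
If $r>s$, take
\begin{align*}
 d=m_0^s,\qquad
 \kappa=\min\{\lfloor k/2\rfloor,\lfloor m_0^{(r-s)/2}\rfloor\},\qquad
 M=\lceil(d\kappa^2)^{1/r}\rceil\le m_0,\qquad
 L=\lfloor m_0/M\rfloor .
\end{align*}
Then $d\kappa\asymp\min\{kn^s,n^{t/2}\}$ and $L^r\gtrsim n^{r-s}/k^2$.
The latter gives $\ln(1+L)\gtrsim\ln(2+n^{r-s}/k^2)$, and the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:main}(ii)]
Take $U_x$ and $J$ from Lemma~\ref{lem:J}.
For $i\in[t]$ and $v\in[m]$, put
\begin{align*}
 p_i(v):=16t\big((i-1)m+v-1\big)+4t,\qquad q_i(v):=p_i(v)+8t .
\end{align*}
For $0\le j\le t$, the position $p_i(v)-j$ is $0$-deep and $q_i(v)-j$ is $1$-deep.
For $x,y\in[m]^t$ and $e\in\{0,1\}^r$, define
\begin{align*}
 A^e(x)&:=\{p_i(x_i)-i+1-e_i:i\le r\}\cup\{p_i(x_i):i>r\}\in\cA,\\
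 B^e(y)&:=\{q_i(y_i)-i+e_i:i\le r\}\cup\{q_i(y_i):i>r\}\in\cB .
\end{align*}
The maps $(e,x)\mapsto A^e(x)$ and $(e,y)\mapsto B^e(y)$ are injective.
Consider the labels
\begin{align*}
 \alpha&=\big(\{p_i(x_i):i>r\},\,1^s,\,\{q_i(y_i):i\le r\},\,0^r\big),\\
 \beta&=\big(\{q_i(y_i):i>r\},\,0^s,\,\{p_i(x_i):i\le r\},\,1^r\big).
\end{align*}
The label $\alpha$ depends only on $(y_{\le r},x_{>r})$, and $\beta$ only on $(x_{\le r},y_{>r})$.
All inserted positions precede all deleted positions, and $p_i(x_i)<q_i(y_i)$ holds exactly when $x_i\le y_i$.
So Eq.~\eqref{eq:EE} gives
\begin{align}
 E_\alpha^\dagger E_\beta=D_{A^{e}(x),1^t}^\dagger D_{B^{e}(y),0^t},\qquad
 e=e(x,y):=(\chi[x_i>y_i])_{i\le r}.
 \label{eq:sel}
\end{align}

For the first claim, apply Lemma~\ref{lem:real} with $H_{A^0(x),B^0(y)}:=U_x^\dagger U_y$ and all other entries zero.
The array $G^{t,0}$ is the sum of a reindexing of $(\eta\ket0\bra1\otimes U_x^\dagger U_y)_{x,y}$ and its adjoint.
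Hence $\delta_{t,0}\le2\eta$.
By Eq.~\eqref{eq:sel}, the upper right corners of the selected entries of $G^{s,r}$ form $\eta J$.
Hence $\delta_{s,r}\ge\eta\gamma(J)\gtrsim\eta K_{s,r}(n,k)$.

For the second claim, let $s=0$.
Apply Lemma~\ref{lem:real} with $H_{A^e(x),B^e(y)}:=U_y^\dagger U_x$ for $e=e(x,y)$ and all other entries zero.
Given $A\in\cA$ and $B\in\cB$, at most one pair of $t$-element sets satisfies $Q'/Q=A$ and $Q/Q'=B$.
Indeed, we have $0\le Q'_i-A_i\le t$, $0\le Q_j-B_j\le t$, and $|A_i-B_j|>4t$.
So $Q'$ and $Q$ interlace as $A$ and $B$ do, and this determines them.
It follows that the nonzero entries of $G^{0,t}$ are among those selected in Eq.~\eqref{eq:sel} and their adjoints.
The selected entry in row $y$ and column $x$ is $\eta\ket0\bra1\otimes U_y^\dagger U_x$.
Hence $\delta_{0,t}\le2\eta$.
On the other hand, the upper right corners of the entries of $G^{t,0}$ in the rows $(A^0(x),1^t)$ and the columns $(B^0(y),0^t)$ form $\eta J^\dagger$.
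Hence $\delta_{t,0}\gtrsim\eta K_{0,t}(n,k)$.

In both cases one defect is positive, so the other is positive by part (i).
\end{IEEEproof}

\section{Approximate Deletion-Correcting Codes That Fail for Insertion Errors}
\label{sec:sep}
The codes of Section~\ref{sec:opt} may have very small defects for all the errors considered.
This section shows that the loss can also turn a vanishing recovery error into a constant one.

\begin{theo}
\label{theo:sep}
\begin{enumerate}
\item[(i)] Let $s,r\ge1$ and $t=s+r$. For all large $n$, there is a two-dimensional code of length $n$ with
\begin{align*}
 \eps_{t,0}\lesssim n^{-1/8},\qquad \eps_{0,t}\lesssim n^{-1/8}\ln^tn,\qquad \eps_{s,r}\ge\tfrac1{300}.
\end{align*}
\item[(ii)] For every large prime $k$ and every $n\ge6k^{16}$, there is a $k$-dimensional code of length $n$ with
$\eps_{1,0}\lesssim1/k$ and $\eps_{0,1}\ge\frac1{20}$.
\end{enumerate}
\end{theo}

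\subsection{Codes Based on Run Lengths}
We put the lengths of $N$ runs of zeros into superposition.
A deletion in the $h$th run then acts approximately as a phase $z_h$, and an insertion of $0$ acts as $\bar z_h$.
Conjugate states are known to reveal information that plain copies hide \cite{KWM}, and our examples rest on the same effect.

Let $\{\Pi_z\}$ be positive semidefinite $k\times k$ matrices with sum $\Id$.
The index $z=(z_1,\dots,z_N)$ runs over a finite set of vectors with $|z_h|=1$ for all $h$.
For monomials $f$ and $f'$ in the $z_h$ and $\bar z_h$, define
\begin{align*}
 \mu(f,f'):=\Big(\sum_z\overline{f(z)}\,f'(z)\,\Pi_z\Big)^{\circ}.
\end{align*}
Let $\mu_{\le t}$ be this array on the products of at most $t$ variables, including the empty product.
Let $\mu_{s,r}$ be the array on the products of $s$ variables and $r$ conjugated variables.
Variables may be repeated.

\begin{lem}
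\label{lem:run}
Let $N$ be large and $n\ge6N^8$, and suppose that there are at most $N^{10}/k$ indices $z$.
Then some $k$-dimensional code of length $n$ satisfies
\begin{align*}
 \delta_{t,0}\le\gamma(\mu_{\le t})+O(1/N),\qquad
 \delta_{s,r}\ge\gamma(\mu_{s,r})-O(1/N).
\end{align*}
\end{lem}

\begin{IEEEproof}
Put $L:=2N^7$, $n_1:=(N+2)L\le n/2$, and $\mathcal J:=[N^7]\times[N^3]^N$.
For $j=(j_0,\dots,j_N)\in\mathcal J$ and $|n'-n_1|\le t$, define the word
\begin{align*}
 w_{n'}(j):=0^{j_0}\,1\,0^{L+j_1}\,1\cdots0^{L+j_N}\,1\,0\cdots0
\end{align*}
of length $n'$.
Its runs of zeros are numbered $0,\dots,N+1$, and the last has length at least $L-t$.
Its ones lie within distance $2N^4$ of the points $j_0+iL$, $0\le i\le N$.
Put $z_0=z_{N+1}:=1$ and $z^j:=z_1^{j_1}\cdots z_N^{j_N}$.
With $Z$ from Lemma~\ref{lem:store} and orthonormal vectors $\ket z$, define
\begin{align*}
 \Psi_z:=|\mathcal J|^{-1/2}\sum_{j\in\mathcal J}z^j\ket{w_{n_1}(j)},\qquad
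 V:=\sum_z\Psi_z\otimes Z\big(\ket z\otimes\Pi_z^{1/2}\big).
\end{align*}
The domain of $Z$ is large enough because $N^{10}\le n^2$.
By Lemma~\ref{lem:store}, $V$ is an isometry and
\begin{align}
 V^\dagger E_\alpha^\dagger E_\beta V
 =\sum_z\big\langle E_\alpha(\Psi_z\otimes\zeta),E_\beta(\Psi_z\otimes\zeta)\big\rangle\,\Pi_z .
 \label{eq:gram}
\end{align}

We first approximate the action of errors on $\Psi_z$.
Let $h(p,j_0):=|\{0\le i\le N:j_0+iL<p\}|$.
For sets $P$ and $Q$ with $|P|+|Q|\le t$, define
\begin{align*}
 f_{P,Q,j_0}(z):=\prod_{p\in P}z_{h(p,j_0)}\prod_{q\in Q}\bar z_{h(q,j_0)},\qquad
 \Phi^{n'}_{P,Q,z}:=|\mathcal J|^{-1/2}\sum_{j}f_{P,Q,j_0}(z)\,z^j\ket{w_{n'}(j)} .
\end{align*}
Call $j$ {\it safe} if every $j_h$ is more than $t$ away from the ends of its range, and every element of $P\cup Q$ is more than $3N^4$ away from all points $j_0+iL$.
The fraction of unsafe $j$ is $O(N/N^3+N\cdot N^4/N^7)=O(N^{-2})$.

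Let $n'=n_1-|P|+|Q|$ and let $j$ be safe.
The adjoint of $I_{Q,0}D_{P,0}$, where $0$ denotes an all-zero word, maps $\ket{w_{n'}(j)}$ to $\ket{w_{n_1}(j')}$ for some $j'\in\mathcal J$.
It shortens the run $h(q,j_0)$ by one for each $q\in Q$, and lengthens the run $h(p,j_0)$ by one for each $p\in P$.
Hence $I_{Q,0}D_{P,0}\Psi_z$ and $\Phi^{n'}_{P,Q,z}$ have the same amplitude at $w_{n'}(j)$.
Both vectors have norm at most $1$, and these common amplitudes have total weight $1-O(N^{-2})$.
Since also $\sum_a\|D_{P,a}\Psi_z\|^2=1$, we obtain
\begin{align}
 \big\|I_{Q,0}D_{P,a}\Psi_z-\chi[a=0]\,\Phi^{n'}_{P,Q,z}\big\|=O(1/N).
 \label{eq:approx}
\end{align}

Replace the vectors in Eq.~\eqref{eq:gram} by their approximations from Eq.~\eqref{eq:approx}.
For each $z$, this changes the scalar array of inner products by $O(1/N)$ in the norm $\gamma$.
The change of the whole sum is also $O(1/N)$.
To see this, tensor the factorization for each $z$ with $\Pi_z^{1/2}$, take the direct sum over $z$, and use $\sum_z\Pi_z=\Id$.
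By Lemma~\ref{lem:gamma}(g), the same bound holds for the traceless parts.

Consider $t$ deletions, and write $E_\alpha=D_{P,a}\otimes D'$ according to the two blocks.
The approximation of $E_\alpha(\Psi_z\otimes\zeta)$ is $\Phi^{n_1-t}_{P,\emptyset,z}\otimes\xi_\alpha$, where
$\xi_\alpha:=\chi[a=0]\,\ket{0^{t-|P|}}\otimes D'\zeta$.
The vector $\xi_\alpha$ has norm at most $1$ and does not depend on $z$.
Thus $G^{t,0}$ is within $O(1/N)$ of the array
\begin{align*}
 \langle\xi_\alpha,\xi_\beta\rangle\;N^{-7}\sum_{j_0}\mu(f_{P,\emptyset,j_0},f_{P',\emptyset,j_0}),
\end{align*}
where $P'$ is the corresponding set for $\beta$.
This array has $\gamma\le\gamma(\mu_{\le t})$ by Lemma~\ref{lem:gamma}(a) and (b).

Finally, $h(hL-i,j_0)=h$ for all $j_0$, all $h\in[N]$, and $0\le i<t$.
For each monomial $f$ indexing $\mu_{s,r}$, we can therefore choose $P$ and $Q$ of sizes $s$ and $r$ among these positions so that $f_{P,Q,j_0}=f$ for all $j_0$.
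The subarray of $G^{s,r}$ on the labels $(P,0^s,Q,0^r)$ is within $O(1/N)$ of $\mu_{s,r}$.
\end{IEEEproof}

\subsection{Choice of the Phases}
For part (i), we correlate a sequence of phases with the conjugate of its Fourier transform.
This is modeled on the Forrelation distribution of Aaronson \cite{Aar}.

\begin{IEEEproof}[Proof of Theorem~\ref{theo:sep}(i)]
By Bertrand's postulate, choose a prime $m\asymp n^{1/8}$ such that $N:=2m+2$ satisfies $6N^8\le n$.
Since $n$ is large, $m>2t$.
Write $\ee(c):=\exp(2\pi\mathrm{i}\,c/m)$ for $c\in\F_m$.
Name the $N$ variables $x_p,y_q$ ($p,q\in\F_m$), $u$, and $v$.

Let $\lambda_1$ be the law of
\begin{align*}
 x_p=\ee(ap^2+bp+c),\qquad y_q=\ee\big((q+b)^2/(4a)+c'\big),
\end{align*}
where $a\in\F_m\setminus\{0\}$ and $b,c,c'\in\F_m$ are independent and uniform.
Let $\lambda_0$ be the product of its $x$- and $y$-marginals.
Averaging over $b$ gives $\mathbb E_{\lambda_0}[\overline{x_py_q}\,x_{p'}y_{q'}]=\chi[(p,q)=(p',q')]$.
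Under $\lambda_1$ we have $x_py_q=\ee\big((2ap+q+b)^2/(4a)-pq+c+c'\big)$.
Averaging over $b$ now gives
\begin{align*}
 \mathbb E_{\lambda_1}[\overline{x_py_q}\,x_{p'}y_{q'}]=\ee(pq-p'q')\,\Pr\nolimits_a[2a(p-p')=q'-q].
\end{align*}
Consequently,
\begin{align}
 (\mathbb E_{\lambda_1}-\mathbb E_{\lambda_0})[\overline{x_py_q}\,x_{p'}y_{q'}]
 =\frac{\ee(pq-p'q')}{m-1}\,\chi[p\ne p']\,\chi[q\ne q'].
 \label{eq:chirp}
\end{align}

Define two laws $\pi_\pm$ of $z=(x,y,u,v)$ as follows.
Draw independent uniform $m$th roots of unity $u$ and $v$, and put $\theta:=\mathrm{Re}\big((u\bar v)^{t-2}\big)$.
Draw $(x,y)$ from $\lambda_1$ with probability $(1\pm\theta)/2$, and from $\lambda_0$ otherwise.
Put $\Pi_z:=\diag(\pi_+(z),\pi_-(z))$.
There are at most $m^8$ indices $z$, so Lemma~\ref{lem:run} applies.
Split each monomial as $f=f_1f_2$, with $f_1$ in $u,v$ and $f_2$ in $x,y$.
Then
\begin{align*}
 \mu(f,f')=\tfrac12\,\mathbb E[\theta\bar f_1f'_1]\cdot
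 (\mathbb E_{\lambda_1}-\mathbb E_{\lambda_0})[\bar f_2f'_2]\cdot\diag(1,-1).
\end{align*}

Consider a nonzero entry of $\mu_{\le t}$.
Since $m>2t$, the first expectation forces $\bar f_1f'_1=(u\bar v)^{\pm(t-2)}$.
So $f_1$ and $f'_1$ both have degree at least $t-2$.
Because of $c$ and $c'$, the monomials $f_2$ and $f'_2$ have equal degrees in $x$ and equal degrees in $y$.
Both degrees are positive, since $\lambda_0$ and $\lambda_1$ have the same marginals.
Hence $f_2=x_py_q$ and $f'_2=x_{p'}y_{q'}$, and Eq.~\eqref{eq:chirp} applies.
The arrays $\mathbb E[\theta\bar f_1f'_1]$ and $\ee(pq)\ee(-p'q')$ have $\gamma\le1$.
Each of the two indicators in Eq.~\eqref{eq:chirp} has $\gamma\le2$.
Therefore $\gamma(\mu_{\le t})\le2/(m-1)$, and $\delta_{t,0}\lesssim n^{-1/8}$.
Theorems~\ref{theo:op} and \ref{theo:main}(i) give the two upper bounds.

In $\mu_{s,r}$, select the rows $f=x_p\bar y_{q'}u^{s-1}\bar v^{r-1}$ and the columns $f'=x_{p'}\bar y_qv^{s-1}\bar u^{r-1}$.
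Then $\bar f_1f'_1=(\bar uv)^{t-2}$, so $\mathbb E[\theta\bar f_1f'_1]$ is a constant of size at least $1/2$.
Moreover, $\bar f_2f'_2=\overline{x_py_q}\,x_{p'}y_{q'}$.
Let $C$ be the matrix in Eq.~\eqref{eq:chirp}, now with rows $(p,q')$ and columns $(p',q)$.
With this indexing, $U:=(\ee(pq-p'q')/m)$ is unitary, and $\tr(U^\dagger C)=m(m-1)$.
Hence $\nu(C)\ge1-1/m$, and $\delta_{s,r}\ge\frac14-O(1/m)$.
Theorem~\ref{theo:op} gives $\eps_{s,r}\ge\frac1{256}-O(1/m)\ge\frac1{300}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:sep}(ii)]
Let $t=1$ and $N:=k^2$.
For prime $k$, the eigenbases of the nonscalar Weyl operators are $k+1$ mutually unbiased bases \cite{WF}.
That is, vectors from different bases have inner products of modulus $k^{-1/2}$.
Every $S_g$ permutes each basis up to phases.
Summing over all $k(k+1)$ vectors, we have
\begin{align}
 \sum_\phi\bra\phi X\ket\phi\,\ket\phi\bra\phi=X+\tr(X)\Id ,
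 \label{eq:mub}
\end{align}
as one checks by taking $X$ to be a Weyl operator.

Order the bases cyclically.
For a vector $\phi$, a vector $\phi'$ of the next basis, and a sign $c=\pm1$, put $z_g:=c\sqrt k\bra{\phi'}S_g\ket\phi$.
Then $|z_g|=1$.
Assign to this $z$ the matrix $\ket\phi\bra\phi/(2k(k+1))$, adding the matrices when two choices give the same $z$.
These matrices sum to $\Id$, and Lemma~\ref{lem:run} applies.

The sign gives $\mu(1,z_g)=\mu(z_g,1)=0$, and clearly $\mu(1,1)=0$.
Summing over $\phi'$ and using Eq.~\eqref{eq:mub}, we get
\begin{align*}
 \mu(z_g,z_h)=\mu(\bar z_h,\bar z_g)=\frac{S_g^\dagger S_h-\chi[g=h]\Id}{k+1}.
\end{align*}
Hence $\gamma(\mu_{\le1})\le2/(k+1)$.
On the other hand, $\mu_{0,1}=(R_k-\Id)/(k+1)$, which has $\nu\ge(k-1)/(k+1)$ by Lemma~\ref{lem:TR}.
Thus $\delta_{1,0}\lesssim1/k$ and $\delta_{0,1}\ge1-O(1/k)$.
Theorem~\ref{theo:op} completes the proof.
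\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}
We extended the equivalence between quantum deletions and insertions to approximate codes.
For a fixed number of errors and a fixed local dimension, $K_{s,r}(n,k)$ is the exact order of the factor by which the KL defect can grow when $r$ of the deletions are replaced by insertions.
The factor $K_{0,t}(n,k)$ is also optimal in the converse direction.
The bounds give one recovery channel that handles generalized insertions as well.
We also showed that vanishing error for deletions does not imply vanishing error for combined insertions and deletions, even for two-dimensional codes.

Several questions remain.
Our optimality result concerns the KL defect, and we do not claim that the bounds on the recovery error in Corollary~\ref{coro:approx} are optimal.
In particular, we do not know whether $\eps_{t,0}\to0$ implies $\eps_{0,t}\to0$ for codes of bounded dimension when no rate of convergence is assumed.
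The optimal factors when $t$ or $l$ grows with $n$ are also open.

\end{document}
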